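# Degree and Order Barriers for Passive Runge–Kutta Discretization of Polynomial Port-Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a Runge–Kutta method, applied to the closed loop, can be passive for all port-Hamiltonian systems with constant structure matrix, one constant port and a polynomial Hamiltonian of degree at most $d$. Passive means here that the energy does not increase for small step sizes. For linear damping feedback this is known to be possible for every $d$. We prove that for the class of smooth feedback laws with positive slope it is possible exactly when $d\le2$, and for the odd laws in that class exactly when $d\le4$. For $d=4$ and odd laws with positive slope, the highest attainable order is six. If the slope is allowed to vanish, it is two. None of these barriers can be removed by adding stages.

## I. Introduction

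Port-Hamiltonian systems describe a physical process by its stored energy and by the ports through which that energy is exchanged [2]. Their simplest controller is damping injection. The output $y$ is fed back as $u=-\phi(y)$, where $y\phi(y)>0$ for $y\ne0$, and the energy can then only decrease. Stability proofs rest on this property, so a numerical method should keep it.

Celledoni and Høiseth [1] obtained it from a discrete energy balance, using discrete gradients and collocation. They showed that no Runge–Kutta method satisfies such a balance for general Hamiltonians. They also observed that polynomial Hamiltonians are an exception, because their scheme then becomes a Runge–Kutta method.

That observation applies when the port is constant and $\phi$ is linear. For a nonlinear law, such as the arctangent in their pendulum experiment, their scheme evaluates $\phi$ at an averaged output. A Runge–Kutta method applied to the closed loop sees only the complete vector field, and cannot do this. In this paper we ask whether the polynomial exception survives nonlinear feedback.

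The conservative problem is well studied in geometric numerical integration. The averaged vector field (AVF) method [3] is a Runge–Kutta method on polynomial Hamiltonians [4], and there are extensions of every order [5], [6]. Energy preservation has been characterized by conditions on trees [7], [8] and, for continuous-stage methods, by the symmetry of a matrix [9], [10]. With ports, Gauss methods give an exact energy balance for quadratic Hamiltonians [11]. Recent schemes for more general dissipative systems [12]–[14] use Galerkin projections or discrete gradients. We know of no earlier classification of the Runge–Kutta methods that remain passive under nonlinear feedback beyond degree two.

We consider systems of arbitrary dimension with constant structure matrix and one constant port. A method must be passive, for small steps, for all polynomial Hamiltonians of degree at most $d$, definite or not, and for all smooth laws in a given class. The table lists the highest order such a method can have. The entry "none" means that no consistent method exists.

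| Degree | Linear $\phi$ | Odd, $\phi'>0$ | Odd, increasing | $\phi'>0$ |
|---|---|---|---|---|
| $d=2$ | any | any | any | any |
| $d=3$ | any | at least 6 | at least 4 | none |
| $d=4$ | any | **6** | **2** | none |
| $d\ge5$ | any | none | none | none |

The first row and the first column are known [1], [5], [11]. The other entries are proved here.

Odd increasing laws are special because $(y_1+y_2)(\phi(y_1)+\phi(y_2))\ge0$, an inequality familiar from absolute stability theory [15], [16]. It allows a method to average the vector field over two stages. We show that every passive method is built from combinations of at most two stages, and two quadrature nodes reach only degree four.

Section II collects background and a discrete chain rule. Section III proves the barriers, Section IV gives worked examples, and Section V concludes. A method of order six is constructed in the Appendix.

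## II. Background Theory

### A. Passivity

Fix $d\ge2$ and consider
$$\dot x=B\nabla H(x)+Gu,\qquad y=G^T\nabla H(x).\tag{1}$$
Here $B$ is a constant skew-symmetric matrix, $G$ is a constant vector, and $H$ is a polynomial of degree at most $d$. Then $\dot H=yu$. We set $u=-\phi(y)$ and use four classes of $C^\infty$ laws with $\phi(0)=0$:

- $\mathcal M$, the laws with $\phi'>0$;
- $\mathcal L$, the linear laws in $\mathcal M$;
- $\mathcal O$, the odd laws in $\mathcal M$;
- $\mathcal O_0\supset\mathcal O$, the odd strictly increasing laws, such as $y^3$.

Let $(A,b)$ be a real $s$-stage Runge–Kutta method with $b^T\mathbf 1=1$, and put $c=A\mathbf 1$. A step with stage inputs $u_1,\dots,u_s$ is
$$\begin{aligned}X_i&=x_0+h\sum_jA_{ij}K_j,& K_i&=B\nabla H(X_i)+Gu_i,\\ x_1&=x_0+h\sum_jb_jK_j,& y_i&=G^T\nabla H(X_i).\end{aligned}\tag{2}$$
In closed loop, $u_i=-\phi(y_i)$. For small $h$ we take the unique solution with stages near $x_0$.

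**Definition II.1.** The method is *$(d,\mathcal F)$-passive* if, for every system (1), every $\phi\in\mathcal F$ and every compact set of initial values, there is $h_0>0$ such that $H(x_1)\le H(x_0)$ on that set for $0<h\le h_0$. It is *$d$-conservative* if $H(x_1)=H(x_0)$ for small $h$ whenever $u=0$.

The discrete energy balance of [1] implies both properties, whichever discrete outputs are used in it. A passive method is conservative: take $G=0$ and note that $(B,H)$ and $(-B,-H)$ define the same differential equation.

### B. Rooted Trees

The values of a scalar quantity at the stages form a *stage vector* in $\mathbb R^s$. From now on $y$ and $u$ also denote stage vectors. Products and functions of stage vectors are taken componentwise.

Let $\mathcal T_d$ be the set of rooted trees in which every vertex has at most $d-1$ children. For $t=[t_1,\dots,t_r]$, with $|t|$ vertices, put
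$$\Phi(t)=\prod_{i=1}^rA\Phi(t_i),\qquad W=\operatorname{span}\{\Phi(t):t\in\mathcal T_d\}.$$
The empty product is $\mathbf 1$. The space $W$ is spanned by the products of at most $d-1$ elements of $AW$.

Let $\Phi^*(t)$ be the polynomial in $\tau$ obtained by replacing $A$ with $\int_0^\tau$. The method has order at least $p$ if and only if $b^T\Phi(t)=\int_0^1\Phi^*(t)$ for all rooted trees with $|t|\le p$ [17].

### C. A Discrete Chain Rule

The next lemma recasts the tree conditions of [7], [8] as a symmetric form, in the spirit of [9]. We give a proof because its test systems are needed later.

**Lemma II.2.** *For a $d$-conservative method there is a symmetric bilinear form $\beta$ on $W$ such that*
$$\sum_{i=1}^r\beta\big(\partial_iP(Aw_1,\dots,Aw_r),w_i\big)=P(b^Tw_1,\dots,b^Tw_r)-P(0)\tag{3}$$
*for all $w_1,\dots,w_r\in W$ and all polynomials $P$ of degree at most $d$.*

*Proof.* For $t=[t_1,\dots,t_r]\in\mathcal T_d$ define a linear functional on $\mathbb R^s$ by
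$$m_t(g)=(b^Tg)\prod_ib^T\Phi(t_i)-\sum_im_{t_i}\Big(Ag\prod_{l\ne i}A\Phi(t_l)\Big).\tag{4}$$
Define also a polynomial of degree at most $d$, with root variable $z$, by
$$H_t(z)=zq_1\cdots q_r+\sum_iH_{t_i}(p_i).$$
Each use of this recursion introduces new canonical pairs $(q_i,p_i)$. Each leaf contributes a linear term.

The equations $\dot q_i=\partial H_t/\partial p_i$, $\dot p_i=-\partial H_t/\partial q_i$ are triangular, so their stages are found by substitution. Start all variables at zero, and let $\dot z$ have stage vector $g$. Induction on $t$ shows that $\partial H_t/\partial z$ has stage vector $h^{|t|-1}\Phi(t)$. Hence $\dot p_i$ has stage vector
$$-h^{|t|-|t_i|}Ag\prod_{l\ne i}A\Phi(t_l).$$
A second induction shows that $H_t=h^{|t|}m_t(g)$ after the step.

Now take $H=H_t(q)+H_{t'}(p)$ with one further canonical pair $(q,p)$. Conservation gives
$$m_t(\Phi(t'))=m_{t'}(\Phi(t)).$$
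The left side is linear in $\Phi(t')$ and the right side is linear in $\Phi(t)$. Their common value therefore defines a symmetric bilinear form $\beta$ on $W$.

For $g\in W$, equation (4) is (3) for a product of $r+1$ distinct variables, with arguments $g,\Phi(t_1),\dots,\Phi(t_r)$. Multilinearity extends it to all arguments in $W$. Repeated arguments give all monomials of degree at most $d$. ∎

The simplest cases of (3) are
$$\beta(\mathbf 1,w)=b^Tw,\qquad b^TAw=b^Tw-\beta(c,w),\qquad b^Tc^{j-1}=\tfrac1j\quad(1\le j\le d).\tag{5}$$

If a symmetric form satisfies (3) and the method has order at least $p$, then for $t,t'\in\mathcal T_d$
$$\beta(\Phi(t),\Phi(t'))=\int_0^1\Phi^*(t)\Phi^*(t')\,d\tau\qquad\text{if } |t|+|t'|\le p+1.\tag{6}$$
Indeed, the left side obeys the recursion (4), which reduces the first tree and keeps the total number of vertices. The right side obeys the corresponding recursion by the product rule. The inhomogeneous terms agree by the order conditions.

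## III. Discrete Passivity Under Nonlinear Feedback

Throughout this section the method is $d$-conservative, and $\beta$ is the form of Lemma II.2.

### A. Discrete Energy Balance

**Lemma III.1.** *If $u\in W$ in (2) and $h$ is small, then $y\in W$ and*
$$H(x_1)-H(x_0)=h\beta(y,u).\tag{7}$$

*Proof.* Solve (2) by fixed-point iteration from $K=0$. Since $\nabla H$ has degree at most $d-1$, the stage vector of every component of $K$ and of $\nabla H$ stays in $W$. Apply (3) to $P(\zeta)=H(x_0+h\zeta)$ and the components of $K$. The term containing $B$ vanishes, because $B$ is skew-symmetric and $\beta$ is symmetric. ∎

Every small pair $(y,u)$ occurs in (7), even near a stable equilibrium.

**Lemma III.2.** *There is a system (1) whose Hamiltonian has a nondegenerate local minimum, and every neighbourhood of this minimum contains a point $x^*$ with the following property. For each sufficiently small $h>0$, every sufficiently small pair $(y,u)\in W\times W$ occurs in a step (2), with $x_0\to x^*$ as $(y,u)\to0$. If $d$ is even, $H$ can be chosen strictly convex and radially unbounded.*

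*Proof.* Choose finitely many trees whose vectors $\Phi(t)$ span $W$. Add their Hamiltonians $H_t(z)$, using a common root variable with $\dot z=u$. In each $H_t$, multiply the term of one leaf by a new variable $\alpha_t$ with $\dot\alpha_t=0$. If the other variables start at zero, then
$$y=\sum_t\alpha_th^{|t|-1}\Phi(t).$$
So at $u=0$ the matrix $\partial y/\partial x_0$ has a nonzero minor of size $\dim W$.

Keep $B$ and $G$, and let $H$ vary over all polynomials of degree at most $d$. The minor is analytic at $h=0$, and its Taylor coefficients are polynomials in $x_0$ and the coefficients of $H$. One of them, $\pi(H,x_0)$, is not the zero polynomial.

We can therefore choose $H$ with $\pi(H,\cdot)\not\equiv0$ arbitrarily close to $|x|^2$ if $d$ is odd, or to $|x|^2+|x|^d$ if $d$ is even. Such an $H$ has the stated minimum and convexity properties. Arbitrarily near its minimum there is a point $\hat x$ with $\pi(H,\hat x)\ne0$. At this point $\partial y/\partial x_0$ maps onto $W$ for all small $h>0$.

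Finally, take two copies of this system, with Hamiltonian $H(x)+H(x')$ and input vector $(G,-G)$. At $x^*=(\hat x,\hat x)$ and $u=0$ the outputs cancel. By Lemma III.1, the map $(x_0,u)\mapsto y$ takes values in $W$ for $u\in W$. It is a submersion in $x_0$ at $(x^*,0)$, so the implicit function theorem applies. ∎

Suppose the method is passive for a law $\phi$. Fix a small $h$ and apply Lemmas III.1 and III.2 with $u=-\phi(y)$. We obtain the necessary condition
$$\beta(y,\phi(y))\ge0\quad\text{for all sufficiently small }y\in W\text{ with }\phi(y)\in W.\tag{8}$$

### B. The Degree Barriers

Let $N\subset W$ be the kernel of $\beta$. The space $U=\{\beta(\cdot,w):w\in W\}$ consists of the functionals on $W$ that vanish on $N$. Write $e_i$ for the functional $w\mapsto w_i$ on $W$, and put
$$\mathcal E_{\mathcal M}=\{e_i,\ e_i-e_j\},\qquad\mathcal E_{\mathcal O}=\{e_i,\ e_i-e_j,\ e_i+e_j\},$$
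where $i$ and $j$ range over the stages.

Fix $y^0\in N$ such that the only members of $\mathcal E_{\mathcal O}$ vanishing at $y^0$ are those in $U$. This is possible because finitely many proper subspaces cannot cover $N$.

**Lemma III.3.** *Let $\mathcal F$ be $\mathcal M$ or $\mathcal O$. If the method is $(d,\mathcal F)$-passive, then $\beta$ is positive semidefinite and $\mathcal E_{\mathcal F}\cap U$ spans $U$.*

*Proof.* The first claim is (8) for the identity law. For the second, let $w\in W$ be annihilated by $\mathcal E_{\mathcal F}\cap U$. We must show that $w\in N$.

By the choice of $y^0$, we have $w_i=0$ if $y_i^0=0$, and $w_i=w_j$ if $y_i^0=y_j^0$. When $\mathcal F=\mathcal O$, we also have $w_i=-w_j$ if $y_i^0=-y_j^0$. Hence there is a smooth function $\psi$, odd when $\mathcal F=\mathcal O$, that equals the constant $w_i$ near each $y_i^0$. We take its support in a set $\{\rho\le|\tau|\le R\}$, with $\rho>0$, whose interior contains the nonzero $y_i^0$.

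Choose $0<\lambda<\rho/R$, put $\epsilon_n=\epsilon\lambda^{n^2}$, and define
$$\phi(\tau)=\tau+\sum_{n\ge1}\epsilon_n\lambda^n\psi(\lambda^{-n}\tau).$$
The summands have disjoint supports, and the series converges with all derivatives. For small $\epsilon>0$ we have $\phi\in\mathcal F$. For large $n$,
$$y=\lambda^n\big(y^0-\tfrac12\epsilon_nw\big)\quad\text{gives}\quad\phi(y)=\lambda^n\big(y^0+\tfrac12\epsilon_nw\big)\in W.$$
Since $y^0\in N$, condition (8) reads $-\frac14\lambda^{2n}\epsilon_n^2\beta(w,w)\ge0$. As $\beta$ is positive semidefinite, $w\in N$. ∎

**Theorem III.4.** *Let $d\ge2$. For systems (1), in the sense of Definition II.1:*

1. *A $(d,\mathcal L)$-passive Runge–Kutta method exists for every $d$.*
2. *A $(d,\mathcal O)$-passive Runge–Kutta method exists if and only if $d\le4$. The same holds for $\mathcal O_0$.*
3. *A $(d,\mathcal M)$-passive Runge–Kutta method exists if and only if $d=2$.*

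*Proof.* Suppose the method is $(d,\mathcal F)$-passive, with $\mathcal F=\mathcal M$ or $\mathcal O$. The functional $\beta(\cdot,\mathbf 1)\in U$ takes the value $1$ at $\mathbf 1$. By Lemma III.3, some $\nu\in\mathcal E_{\mathcal F}\cap U$ therefore has $\nu(\mathbf 1)\ne0$. For $\mathcal M$ it has the form $e_i$. For $\mathcal O$ it has the form $e_i$ or $e_i+e_j$.

Write $\nu=\beta(\cdot,w)$. Then $b^Tw=\nu(\mathbf 1)$, and (3) in one variable gives
$$\nu(Q(Aw))=\int_0^{\nu(\mathbf 1)}Q(\tau)\,d\tau\qquad\text{if }\deg Q\le d-1.\tag{9}$$
This is a quadrature rule with one or two nodes. A rule with $k$ nodes fails on the square of its node polynomial, so $d\le2k$. This proves both upper bounds. The bound for $\mathcal O_0$ follows from $\mathcal O\subset\mathcal O_0$.

For existence, take the AVF method with $s$-point Gauss quadrature, that is, $A=cb^T$. If $2s\ge d$, the quadrature is exact for $\nabla H$ on the segment from $x_0$ to $x_1$. Thus
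$$H(x_1)-H(x_0)=-h\,(b^Ty)\,(b^T\phi(y)).$$
This is nonpositive for $\phi\in\mathcal L$ and every $s$, and for $\phi\in\mathcal M$ and $s=1$. For $s=2$ it equals $-\frac h4(y_1+y_2)(\phi(y_1)+\phi(y_2))$, which is nonpositive for $\phi\in\mathcal O_0$. ∎

*Remark.* Indefinite Hamiltonians were needed only to deduce conservation from passivity. If a method conserves energy at zero input, as the balance of [1] requires, then beyond these degrees it fails on the system of Lemma III.2. It does so for every small $h$ and in every neighbourhood of the minimum. The theorem does not cover dissipative methods, such as backward Euler, used only on convex Hamiltonians.

When $W$ is the whole space, a single nonlinear law gives the same barriers.

**Proposition III.5.** *Suppose $W=\mathbb R^s$ and the method is $(d,\{\phi\})$-passive, where $\phi$ is smooth, $\phi(0)=0$, and $\phi^{(n)}(0)\ne0$ for some $n\ge2$. Then $d\le4$. If $n$ is even, then $d=2$.*

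*Proof.* By (8), the function $\beta(y,\phi(y))$ is nonnegative near zero. It vanishes at small $y\in N$, so its derivative there, $\beta(\cdot,\phi(y))$, is zero. Thus $\phi(y)\in N$.

Taking Taylor coefficients along rays shows that $N$ is closed under $n$th powers. By polarization, $y^{n-1}y'\in N$ for $y,y'\in N$. Hence $N$ contains $y^0Q((y^0)^{n-1})$ for every polynomial $Q$.

By interpolation, these vectors include every $w$ annihilated by $\mathcal E_{\mathcal F}\cap U$, where $\mathcal F=\mathcal O$ for odd $n$ and $\mathcal F=\mathcal M$ for even $n$. So $\mathcal E_{\mathcal F}\cap U$ spans $U$, and (9) applies. ∎

The hypothesis $W=\mathbb R^s$ holds, for example, if $s\le d$ and the $c_i$ are distinct. For $d\ge5$, no such method is passive even for the single law $\arctan y$.

### C. Quartic Hamiltonians

At the critical degree the passive methods have a rigid form. Put $\theta=1/\sqrt3$.

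**Proposition III.6.** *Let the method be $(4,\mathcal O)$-passive. Then there are pairs of stages $a^\pm$, $a=1,\dots,r$, whose means $\nu_a(w)=\bar w_a=\frac12(w_{a^+}+w_{a^-})$ form a basis of $U$. The functionals $2\nu_a$ are the only nonzero members of $\mathcal E_{\mathcal O}\cap U$.*

*The pairs fall into linearly ordered blocks of size one or two. Write $k\sim a$ for pairs in the same block, and $k\prec a$ if $k$ lies in an earlier block. There is a symmetric positive definite matrix $S$ such that, for $w,w'\in W$ and $\xi=S\bar w$,*
$$\beta(w,w')=\bar w^TS\bar w',\qquad (Aw)_{a^\pm}=\sum_{k\prec a}\xi_k+\frac12\sum_{k\sim a}\xi_k\pm\frac\theta2(D\xi)_a.\tag{10}$$
*The matrix $D$ is block diagonal, with blocks $(1)$ and $\left(\begin{smallmatrix}1&-3\\-3&1\end{smallmatrix}\right)$.*

*Proof.* By (9), no $e_i$ lies in $U$. So $U$ is spanned by functionals of the form $e_i\pm e_j$.

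*Step 1: differences in $U$ are zero.* Let $e_i-e_j=\beta(\cdot,w)$, so that $b^Tw=0$. Let $e_{i'}\pm e_{j'}=\beta(\cdot,w')$ be any member of $\mathcal E_{\mathcal O}\cap U$. Put $\sigma=Aw$ and $\sigma'=Aw'$. For quartic $P$ divisible by its first variable, (3) reads
$$(e_i-e_j)\big(\partial_1P(\sigma,\sigma')\big)+(e_{i'}\pm e_{j'})\big(\partial_2P(\sigma,\sigma')\big)=0.$$
The choice $P=\sigma^2$ gives $\sigma_i=\sigma_j=:\tau$. We claim that $\sigma_i'=\sigma_j'$.

With the minus sign we likewise have $\sigma'_{i'}=\sigma'_{j'}=:\tau'$. Then $P=\sigma(\sigma'-\tau')^3$ proves the claim.

With the plus sign, (9) gives $\sigma'_{i'}\ne\sigma'_{j'}$. Taking $P=\sigma(\sigma-2\tau)Q(\sigma')$ with arbitrary quadratic $Q$ shows that $\sigma_{i'},\sigma_{j'}\in\{0,2\tau\}$. Taking $P=\sigma(\sigma-\tau)^2\sigma'$ gives $\tau^2(\sigma_{i'}+\sigma_{j'})=0$. Hence $\sigma_{i'}=\sigma_{j'}=0$, and $P=\sigma\sigma'$ proves the claim.

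The admissible vectors $w'$ span $W$. So all elements of $AW$ agree at stages $i$ and $j$, and therefore so do all elements of $W$.

*Step 2: relations between pairs.* Let $\nu_1,\dots,\nu_r$ be the distinct functionals of the form $\frac12(e_i+e_j)$ in $U$. They span $U$. Write $\nu_a=\beta(\cdot,w_a)$ and $z_a=2Aw_a-\mathbf 1$. For a monomial $P$ of degree at most four, (3) becomes
$$\sum_a\nu_a(\partial_aP(z))=\begin{cases}1,&\deg P\text{ odd},\\0,&\deg P\text{ even}.\end{cases}$$

The monomials $z_a^2$ and $z_a^3$ show that $z_a$ takes the values $\pm\theta$ on its own pair. Label these stages $a^\pm$. The same holds with $w_a$ replaced by any element of $w_a+N$. Hence $AN$ vanishes on all paired stages.

Write $(z_k)_{a^\pm}=M_{ak}\pm\theta D_{ak}$, so that $M_{aa}=0$ and $D_{aa}=1$. For $a\ne k$, the monomials $z_az_k$, $z_a^2z_k$ and $z_a^3z_k$ give
$$M_{ka}=-M_{ak},\qquad 2D_{ak}+D_{ka}^2+3M_{ak}^2=3,\qquad M_{ak}(1-M_{ak}^2-D_{ka}^2)=0.$$
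These equations also hold with $a$ and $k$ exchanged. There are two cases.

- If $M_{ak}\ne0$, then $D_{ak}^2=D_{ka}^2=1-M_{ak}^2<1$, and the middle equation gives $D_{ak}(1-D_{ak})=0$. So $D_{ak}=D_{ka}=0$ and $M_{ak}=\pm1$.
- If $M_{ak}=0$, then $2D_{ak}+D_{ka}^2=2D_{ka}+D_{ak}^2=3$. The solutions are $D_{ak}=D_{ka}\in\{1,-3\}$.

*Step 3: blocks.* Write $k\sim a$ if $M_{ak}=0$, and $k\prec a$ if $M_{ak}=1$. For distinct $a,k,l$, the monomial $z_az_kz_l$ gives
$$\sum_{\text{cyclic}}\big(M_{ak}M_{al}+\tfrac13D_{ak}D_{al}\big)=1.\tag{11}$$

If $a\sim k$ and $a\sim l$ but $k\not\sim l$, then $D_{ak}D_{al}=3$, which is impossible. So $\sim$ is an equivalence relation. If $a\sim k$ and $l\not\sim a$, then (11) gives $M_{la}=M_{lk}$. A three-cycle of $\prec$ would make the left side of (11) equal to $-3$. So $\prec$ orders the equivalence classes linearly.

Suppose $a\ne k$ and $D_{ak}=1$. For any further $l$ in their class, (11) gives $(1+D_{al})(1+D_{kl})=4$, so $D_{al}=D_{kl}$. All the $z_l$ then agree at $a^\pm$ and $k^\pm$. Since $AN$ vanishes there, all elements of $W$ agree there too. This gives $\nu_a=\nu_k$, a contradiction.

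Thus $D_{ak}=-3$ for distinct members of a class, and (11) excludes three such members. So $D$ has the stated form and is invertible.

If $\sum\lambda_a\nu_a=0$, then $\sum\lambda_aw_a\in N$, so $D\lambda=0$ and $\lambda=0$. Hence the $\nu_a$ form a basis of $U$, and $\beta$ has a positive definite matrix $S$ in this basis. Finally $w-\sum_k(S\bar w)_kw_k\in N$, which gives (10). ∎

### D. The Order Barriers

**Theorem III.7.** *For systems (1), in the sense of Definition II.1, the highest order of a $(4,\mathcal O)$-passive Runge–Kutta method is six. The highest order of a $(4,\mathcal O_0)$-passive Runge–Kutta method is two.*

*Proof.* Order two is attained by the two-stage method in Theorem III.4. Order six is attained in the Appendix. For the upper bounds use (10), with $\xi=S\bar{\mathbf 1}$ and $\eta=S\bar c$.

*The class $\mathcal O$.* Suppose the order is at least seven, and put $\delta=Ac-\frac12c^2$. Both $\delta$ and $c\delta$ are combinations of vectors $\Phi(t)$ with $|t|\le4$. The corresponding combinations of the $\Phi^*(t)$ are zero. By (6),
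$$\beta(\delta,\delta)=\beta(c\delta,c\delta)=0.$$
So $\delta$ and $c\delta$ have mean zero on every pair. In particular, $\delta$ vanishes on every pair with $c_{a^+}\ne c_{a^-}$.

Consider the first block on which $\xi$ is nonzero. On earlier blocks $c=0$, so $Ac$ has mean zero on each of their pairs. By (10) and induction, $\eta$ sums to zero over each earlier block.

Let $\gamma$ and $\gamma'$ be the sums of $\xi$ and $\eta$ over the chosen block. On this block,
$$\delta_{a^\pm}=\frac{\gamma'}2-\frac{\gamma^2}8-\frac{(D\xi)_a^2}{24}\pm\frac\theta2\Big(D\big(\eta-\tfrac\gamma2\xi\big)\Big)_a.$$
The means vanish, so $(D\xi)_a^2=12\gamma'-3\gamma^2$ throughout the block. This common value is nonzero because $D$ is invertible.

Thus $c_{a^+}\ne c_{a^-}$, and $\delta=0$ on the block. It follows that $\eta=\gamma\xi/2$ there, so $\gamma'=\gamma^2/2$ and
$$(D\xi)_a^2=3\gamma^2\ne0.\tag{12}$$

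For a block of size one, $(D\xi)_a=\gamma$, contradicting (12). For a block $\{a,k\}$, the equality $(\xi_a-3\xi_k)^2=(\xi_k-3\xi_a)^2$ gives $\xi_a=\pm\xi_k$. Then either $\gamma=0$ or $(D\xi)_a=-\gamma$. Both contradict (12).

*The class $\mathcal O_0$.* We first show that $S$ is diagonal. Suppose $S_{ak}\ne0$ with $a\ne k$. Choose $y',v'\in W$ with
$$\bar y'_l\,\bar v'_l>0\quad\text{for all }l,\qquad\beta(y',v')<0.$$
To do so, take $\bar y'_a=1$ and $\bar v'_k=-\operatorname{sign}S_{ak}$, with all other entries small and of matching signs.

Put $y=y^0+\epsilon y'$ and $v=y^0+\epsilon v'$ for small $\epsilon>0$. Every member of $\mathcal E_{\mathcal O}$ has the same sign at $y$ as at $v$. For members outside $U$ this follows from the choice of $y^0$, and for members of $U$ from Proposition III.6. Hence $\pm y_i\mapsto\pm v_i$ is a well-defined strictly increasing map, and no $y_i$ is zero.

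For small $\lambda>0$, extend this map to an odd strictly increasing function $\psi$, smooth away from zero, with $\psi(\lambda\tau)=\lambda\psi(\tau)$. Let $\kappa$ be smooth, even and flat at zero. Take it positive and nondecreasing on $(0,\infty)$, and constant on each interval $\lambda^n[\min|y_i|,\max|y_i|]$ with $n\ge1$.

Then $\phi=\kappa\psi$ belongs to $\mathcal O_0$, and $\phi(\lambda^ny)$ is a positive multiple of $v$. Since $\beta(y,v)=\epsilon^2\beta(y',v')<0$, this contradicts (8).

So $S$ is diagonal, and
$$\beta(\mathbf 1,c^2)-\beta(c,c)=\frac1{12}\sum_aS_{aa}(D\xi)_a^2>0.$$
By (5), $\beta(c,c)<\frac13$ and $b^TAc=\frac12-\beta(c,c)>\frac16$. The method does not have order three. ∎

## IV. Examples

### A. Polygonal Methods

Taking all blocks in (10) of size one suggests the following family. It uses the line-integral idea of [5], with a polygon as the path. Let $S$ be a symmetric $r\times r$ matrix whose entries sum to one, and set
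$$\Xi_a=\sum_kS_{ak}\frac{K_{k^+}+K_{k^-}}2,\qquad X_{a^\pm}=x_0+h\sum_{k<a}\Xi_k+h\frac{1\pm\theta}2\,\Xi_a,\qquad x_1=x_0+h\sum_a\Xi_a.\tag{13}$$

The stages are the two Gauss points on each edge of a polygon from $x_0$ to $x_1$. For $d=4$, the form $\bar w^TS\bar w'$ therefore satisfies (3) on all of $\mathbb R^{2r}$. Every solution of the stage equations obeys
$$H(x_1)-H(x_0)=h\,\bar y^TS\bar u.$$
The method is symmetric if $S$ is unchanged when the order of its indices is reversed.

**Proposition IV.1.** *If $S$ is positive definite, then (13) is $(4,\mathcal O)$-passive.*

*Proof.* Since $\phi$ is odd, $\bar u_a=-\kappa_a\bar y_a$, where $\kappa_a$ is the mean of $\phi'$ between $-y_{a^-}$ and $y_{a^+}$. As $h\to0$, all the $\kappa_a$ tend to the mean $\kappa$ of $\phi'$ between $-y(x_0)$ and $y(x_0)$. On compact sets the convergence is uniform and $\kappa$ has a positive lower bound. Hence, for small $h$,
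$$\bar y^TS\bar u\le-\big(\kappa\lambda_{\min}(S)-o(1)\big)|\bar y|^2\le0.\qquad∎$$

For example, take
$$S_4=\frac1{12}\begin{pmatrix}7&-1\\-1&7\end{pmatrix}.$$
Then $b=\frac14\mathbf 1$, $\bar c=(\frac14,\frac34)$, and
$$\overline{Ac}=\tfrac12\overline{c^2}=\big(\tfrac1{24},\tfrac7{24}\big).\tag{14}$$
So the third-order conditions hold, and symmetry gives order four.

The form $\bar y^TS_4\operatorname{diag}(\kappa_1,\kappa_2)\bar y$ is nonnegative when $(\kappa_1+\kappa_2)^2\le196\kappa_1\kappa_2$. For $d\le4$ and $\phi\in\mathcal O$ with $\sup\phi'\le193\inf\phi'$, this four-stage method is therefore passive without a step size restriction.

### B. Cubic Hamiltonians

The order-two barrier does not hold for $d=3$. Consider the three-stage method
$$\bar K=\frac{K_1+2K_2+K_3}4,\qquad L=\frac{K_3-K_1}{4\sqrt3},\qquad x_1=x_0+h\bar K,$$
$$X_2=x_0+h\big(\tfrac12\bar K-L\big),\qquad X_{1,3}=x_0+h\Big(\big(\tfrac12\mp\tfrac1{\sqrt6}\big)\bar K+(1-\sqrt2)L\Big).$$
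It is symmetric, with $b^Tc=\frac12$, $b^Tc^2=\frac13$ and $b^TAc=\frac16$. So it has order four.

Let the subscripts $1,2,3$ denote evaluation at $(-1/\sqrt6,1-\sqrt2)$, $(0,-1)$ and $(1/\sqrt6,1-\sqrt2)$. Every cubic $P(\zeta_1,\zeta_2)$ satisfies
$$P(\tfrac12,0)-P(-\tfrac12,0)=\frac{(\partial_1P)_1+2(\partial_1P)_2+(\partial_1P)_3}4+\frac{\sqrt3}2\big((\partial_2P)_3-(\partial_2P)_1\big).$$
Both sides vanish on monomials even in $\zeta_1$. The remaining monomials $\zeta_1,\zeta_1^3,\zeta_1\zeta_2,\zeta_1\zeta_2^2$ are checked by substitution.

Taking $P=H\big(\frac12(x_0+x_1)+h\zeta_1\bar K+h\zeta_2L\big)$ gives
$$\frac{H(x_1)-H(x_0)}h=\frac{(y_1+y_2)(u_1+u_2)}8+\frac{(y_2+y_3)(u_2+u_3)}8+\frac{(y_3-y_1)(u_3-u_1)}{16}.$$
Each term is nonpositive for $\phi\in\mathcal O_0$. The method is thus $(3,\mathcal O_0)$-passive, for every step size and every solution of its stage equations.

### C. Controlled Pendulum

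The pendulum of [1] has $H=\frac12p^2+1-\cos q$ and $y=p$. It is not polynomial, but it shows the role of oddness directly. The AVF method applied to the closed loop gives
$$H(x_1)-H(x_0)=-h\bar p\int_{-1/2}^{1/2}\phi(\bar p+\tau\Delta)\,d\tau,\qquad\bar p=\frac{p_0+p_1}2,\quad\Delta=p_1-p_0.$$

Pairing $\tau$ with $-\tau$ shows that this is nonpositive for odd increasing $\phi$. So the plain AVF method used for comparison in [1] is itself passive in that experiment.

For $\phi(y)=e^y-1$, the integral equals $2e^{\bar p}\sinh(\Delta/2)/\Delta-1$. This is positive when $\Delta\ne0$ and $\bar p$ is negative and close enough to zero. Such a step creates energy.

## V. Conclusion

For constant $B$ and $G$, the polynomial exception noted in [1] depends on the feedback law. Runge–Kutta methods can be passive at every degree for linear laws, up to degree four for odd increasing laws, and only up to degree two for general increasing laws. Beyond these degrees, no Runge–Kutta discretization of the closed loop can replace the separate treatment of the port used in [1].

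At degree four, the highest order is six for odd laws with positive slope, and two when the slope may vanish. At degree three we have shown that orders six and four, respectively, are attainable. We have not determined the highest orders in that case.

## Appendix: A Passive Method of Order Six

Compose three steps of the method $S_4$, with step fractions
$$\gamma_1=\gamma_3=\frac1{2-2^{1/5}},\qquad\gamma_2=1-2\gamma_1.$$
This is the triple jump, which turns a symmetric method of order four into a symmetric method of order six [17, Sec. II.4]. It has the form (13), with the indefinite matrix
$$S_0=\operatorname{diag}(\gamma_1S_4,\gamma_2S_4,\gamma_3S_4).$$
We make this matrix positive definite without losing order.

Let $Y=\operatorname{span}\{\bar{\mathbf 1},\bar c,\overline{c^2}\}\subset\mathbb R^6$, computed for $S_0$. By (6), the Gram matrix of these vectors with respect to $S_0$ is the Hilbert matrix $(1/(i+j+1))_{i,j=0}^2$. So $S_0$ is positive definite on $Y$.

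Let $\Pi$ be the orthogonal projection onto $Y$. By a Schur complement argument,
$$S_6=S_0+\mu(I-\Pi)$$
is positive definite for large $\mu$. Since $\bar{\mathbf 1}\in Y$, the weights $b$ are the same for $S_6$ as for $S_0$. By Proposition IV.1, the twelve-stage method $S_6$ is $(4,\mathcal O)$-passive.

It remains to check its order. In the $i$th substep of $S_0$, the defect $Ac-\frac12c^2$ is $\gamma_i^2$ times that of $S_4$, because the earlier substeps have order at least two. By (14), its pair means vanish. Hence $\overline{\Phi(t)}\in Y$ for all trees with $|t|\le3$.

The matrices $S_6$ and $S_0$ agree on $Y$. By induction, $A\Phi(t)$ is the same for both methods when $|t|\le3$. Among trees with at most five vertices, $\Phi(t)$ can therefore change only when $t=[t']$ with $|t'|=4$. For these trees, (5) gives
$$b^T\Phi(t)=b^T\Phi(t')-\bar c^{\,T}S_6\overline{\Phi(t')}.$$
This is unchanged because $\bar c\in Y$. So $S_6$ has order at least five.

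Reversing the indices replaces $c$ by $\mathbf 1-c$, and so preserves $Y$. It therefore preserves $\Pi$ as well as $S_0$. The method $S_6$ is symmetric, so its order is even, and it has order at least six. ∎
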